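\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}_{\mathcal{S}}}
\newcommand{\FP}{\mathcal{FP}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Lp}{\Lambda_{\mathrm{plain}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}

\title[What Each Signature Rank Buys]{Optimal Stopping via Signature Kernels: What Each Rank Buys}
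\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Higher rank signature kernels are used in Distribution Regression because optimal stopping values are not weakly continuous. Yet for natural filtrations the resulting universal approximation theorem also holds for the ordinary, rank one kernel. We determine what a higher rank gains quantitatively. Consider processes on $[-1,1]^d$ with $N+1$ dates and $\alpha$--H\"older transition kernels. For $r\le N+1$, the largest difference in value between two models whose rank $r$ Signature MMD is at most $\delta$ equals $(\log 1/\delta)^{-\alpha^{N+1-r}+o(1)}$. For $r\le N$ we find its order up to constants. We then show that every rank $r\le N$ suffers from a curse of dimensionality: uniform accuracy $\eps$ requires an RKHS norm of at least $\exp(c\eps^{-d/3})$, even for Markov chains with Lipschitz kernels. At rank $N+1$ the required norm is $\exp(\eps^{-1+o(1)})$, in every dimension and without any regularity of the models.
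\end{abstract}

\maketitle

\section{Introduction}

Chen's signature \cite{Chen} describes a path by its iterated integrals. A product of linear functionals of the signature is again such a functional, so the expected signature of a bounded process plays the role of a moment sequence. Distribution Regression \cite{Lem} uses a Gaussian kernel on expected signatures to learn weakly continuous functions of the law of a process.

The value of an Optimal Stopping Problem,
$$
v_\gamma(\X)=\sup\{\E[\gamma(X_\tau)]:\tau\text{ a stopping time}\},
$$
is not weakly continuous. Horvath, Lemercier, Liu, Lyons and Salvi \cite{HLLLS}, building on \cite{BLO,Salvi}, therefore pass to the rank $2$ signature, which is the signature of the path $t\mapsto\E[S(X)|\F_t]$. For natural filtrations they prove that the associated Reproducing Kernel Hilbert Space (RKHS) approximates, in the strict topology, every bounded function that is continuous for the adapted topology. This includes $v_\gamma$ by \cite{BBBE}. For general filtrations on $N+1$ dates they use rank $N+1$.

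In their basket option experiment, however, the rank $1$ kernel needs at most twice as many sample paths as the rank $2$ kernel. Their density theorem does not separate the two kernels either, because it is also true for rank $1$ (Proposition \ref{prop:dense} below). This suggests the question of the present paper: \emph{what does one gain by raising the rank?} Our answer has three ingredients.
\begin{enumerate}
\item \textbf{Adapted polynomials:} Linear functionals of higher rank signatures correspond to polynomials in nested conditional moments. We make this correspondence quantitative in both directions.
\item \textbf{One step of backward induction per rank:} Rank $r$ carries out $r-1$ steps of the backward induction without using any regularity of the model. Each remaining step has to rely on the regularity of a transition kernel.
\item \textbf{Hidden chains:} For the lower bounds we hide information about future information in the fine digits of the state. Rank $r$ can use this information only by resolving those digits.
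\end{enumerate}
The following statement collects the consequences. Theorems \ref{thm:modulus} and \ref{thm:norm} are more precise.

\begin{proposition}\label{prop:main}
Consider Lipschitz payoffs and Markov chains on $[-1,1]^d$ with $N+1$ dates and $\alpha$--H\"older transition kernels, $0<\alpha\le1$. Let $1\le r\le N+1$ and $\beta_r=\alpha^{N+1-r}$.
\begin{enumerate}
\item The largest difference in value between two models whose rank $r$ Signature Maximum Mean Discrepancy (MMD) is at most $\delta$ equals $(\log1/\delta)^{-\beta_r+o(1)}$.
\item The RKHS norm needed to approximate the value uniformly within $\eps$ is at least $\exp(c\eps^{-d/(3\beta_r)})$ if $r\le N$, and equals $\exp(\eps^{-1+o(1)})$ if $r=N+1$.
\end{enumerate}
\end{proposition}

Thus each additional rank removes exactly one factor $\alpha$ from the stability exponent. The last rank also removes the dimension from the exponent in the cost of the regression.

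The approximation theorems in \cite{BLO,Salvi,HLLLS} are qualitative. So are the examples of Hoover and Keisler \cite{HK} and of Bartl, Beiglb\"ock and Pammer \cite{BBP}; the latter show that low ranks do not determine optimal stopping values for general filtrations. Our hidden chain is a variant of these examples. The closest quantitative work known to us is by Blanchet, Larsson, Park and Wiesel \cite{BLPW}. They bound the adapted Wasserstein distance $\mathcal{AW}_1$ in terms of $\mathcal W_1$ and iterates of Eder's modulus of continuity \cite{Eder}, and obtain $\mathcal{AW}_1\le C\sqrt{\mathcal W_1}$ for Lipschitz kernels. Together with the usual passage from moments to $\mathcal W_1$ (see \cite{KV}), this gives the exponent $1/2$ in (1) for $\alpha=r=1$, where the true exponent is $1$. The recent rates in \cite{BK,HSSWZ} concern regression on paths with ordinary signatures. Our proofs borrow randomized stopping rules, as used with signatures in \cite{BHRS}, the random trees of Broadie and Glasserman \cite{BG}, and the polynomial method for collision problems of Aaronson and Shi \cite{AS} and Zhandry \cite{Zh}.

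\medskip
\noindent\textbf{Outline:} Section \ref{sec:background} gives the setting and the two main theorems. Section \ref{sec:poly} presents the approximation scheme and the examples. Section \ref{sec:summary} lists what remains open. Appendix \ref{app:approx} contains the facts we need on ordinary polynomials, and Appendix \ref{app:proofs} contains all other proofs.

\section{Theoretical Background and Main Results}\label{sec:background}

We use the following notation.
\begin{itemize}
\item $I=\{0=t_0<\dots<t_N=T\}$ with $N\ge1$. Dates are referred to by their index $t\in\{0,\dots,N\}$, and $x_{s:t}=(x_s,\dots,x_t)$.
\item $\K=[-1,1]^d$. The powers of $\K$ carry the maximum norm $|\cdot|$, and $\mathcal W_1$ is the corresponding Wasserstein distance. Coordinates are written $x^i$, and $e_1$ is the first unit vector.
\item $\FP$ is the class of filtered processes $\X=(\Omega,\F,(\F_t),\mathbb P,X)$ with values in $\K$. The initial value $X_0$ may be random. The subclass $\Lp$ consists of the processes with their natural filtration, which we identify with their laws.
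\item $\Gamma$ is the set of $1$--Lipschitz functions $\gamma:\K\to[-1,1]$. The Snell envelope is given by $U_N=\gamma(X_N)$ and $U_t=\max(\gamma(X_t),\E[U_{t+1}|\F_t])$, so that $v_\gamma(\X)=\E U_0$.
\item $\alpha\in(0,1]$ and $H>0$ are fixed. The class $\Lambda_\alpha\subset\Lp$ consists of the processes for which the law of $X_{t+1}$ given $X_{0:t}$ has, for each $t<N$, a version $\kappa_t$ with
$$
\mathcal W_1(\kappa_t(x),\kappa_t(y))\le H|x-y|^\alpha,\qquad x,y\in\K^{t+1}.
$$
The subclass $\M_\alpha$ consists of the Markov chains, for which $\kappa_t(x)$ depends only on $x_t$. We put $\beta_r=\alpha^{N+1-r}$.
\item $\Log x=\log(e+x)$, and $\Log_r$ is the $r$--fold iterate of $\Log$.
\item Constants $c,C>0$ may change from line to line. They depend only on $I,d,r,\alpha,H$ and the kernel parameter $\sigma$ below. We write $a\asymp b$ if $cb\le a\le Cb$.
\end{itemize}

\subsection{Higher Rank Signatures and Their Kernels}
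We follow the conventions of \cite{HLLLS}. The signature of a path $y=(y_0,\dots,y_N)$ in a Hilbert space $\HH$ is
$$
S(y)=\prod_{i=0}^N\exp_\otimes(t_i-t_{i-1},\,y_i-y_{i-1}),\qquad t_{-1}=0,\quad y_{-1}=0.
$$
It lies in the Hilbert direct sum of the tensor powers of $\mathbb R\oplus\HH$. For $\X\in\FP$ put
\begin{equation}\label{eq:recursion}
\bS^1=S(X),\qquad \bS^{r+1}=S\big(t\mapsto\E[\bS^r|\F_t]\big),
\end{equation}
and let $\HH^r$ be the Hilbert space in which $\bS^r$ takes its values. For a fixed $\sigma>0$, the rank $r$ embedding, MMD and kernel are
$$
\Phi_r(\X)=\E\bS^r,\qquad \D^r(\X,\Y)=\|\Phi_r(\X)-\Phi_r(\Y)\|,\qquad K^r_{\mathcal S}(\X,\Y)=e^{-\sigma^2\D^r(\X,\Y)^2}.
$$
Let $\G^r$ be the RKHS of $K^r_{\mathcal S}$. By \cite{BLO}, $\D^1$ metrizes weak convergence and $\D^2$ metrizes the finer adapted topology $\hat\tau_1$. The strict topology on bounded continuous functions is generated by the seminorms $\sup|f\psi|$, where $\psi$ is bounded and vanishes at infinity. The next statement is proved for $\G^2$ in \cite[Section 2.2]{HLLLS}.

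\begin{proposition}\label{prop:dense}
The rank one space $\G^1$ is strictly dense in $C_b(\Lp,\hat\tau_1)$.
\end{proposition}

This follows from the known fact that the weak and adapted topologies agree on $\hat\tau_1$--compact subsets of $\Lp$; see the introduction of \cite{BLPW}.

\subsection{Stability and Cost of Distribution Regression}
We compare the ranks through two quantities.

\begin{definition}
For a class $\CC\subset\FP$ let
\begin{align*}
\omega_r(\delta;\CC)&=\sup\big\{|v_\gamma(\X)-v_\gamma(\Y)|:\ \gamma\in\Gamma,\ \X,\Y\in\CC,\ \D^r(\X,\Y)\le\delta\big\},\\
B_r(\eps;\CC)&=\sup_{\gamma\in\Gamma}\ \inf\big\{\|f\|_{\G^r}:\ |f-v_\gamma|\le\eps\text{ on }\CC\big\}.
\end{align*}
\end{definition}

The modulus $\omega_r$ limits every method that sees a model only through its embedding, known to precision $\delta$. The norm $B_r$ is specific to kernel regression.

\begin{theorem}\label{thm:modulus}
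Let $L=\log(1/\delta)$. The following hold for all sufficiently small $\delta$.
\begin{enumerate}
\item If $\alpha<1$, $1\le r\le N$ and $\M_\alpha\subset\CC\subset\Lambda_\alpha$, then
$$
\omega_r(\delta;\CC)\asymp\Big(\frac{\log L}{L}\Big)^{\alpha^{N+1-r}}.
$$
\item If $\alpha=1$, $r\ge1$ and $\M_1\subset\CC\subset\Lambda_1$, then
$$
\omega_r(\delta;\CC)\asymp\frac{\Log_rL}{L}.
$$
\item If $r\ge N+1$ and $\M_\alpha\subset\CC\subset\FP$, then $c/L\le\omega_r(\delta;\CC)\le C(\log L)^{2N+1}/L$.
\end{enumerate}
\end{theorem}

For Lipschitz kernels, a higher rank therefore improves stability only by an iterated logarithm. The cost of the regression behaves very differently.

\begin{theorem}\label{thm:norm}
The following hold for all $\alpha\in(0,1]$ and all sufficiently small $\eps$.
\begin{enumerate}
\item If $1\le r\le N$, then
$$
c\,\eps^{-\max(1,d/3)/\beta_r}\le\log B_r(\eps;\M_\alpha)\le C\eps^{-(d+1)/\beta_r-2r}\log(1/\eps).
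$$
\item If $r\ge N+1$ and $\M_\alpha\subset\CC\subset\FP$, then
$$
c\,\eps^{-1}\le\log B_r(\eps;\CC)\le C\eps^{-1}\log^{2N+1}(1/\eps).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
Kernel ridge regression with base models $\Y^1,\dots,\Y^M$ minimizes $\sum_i(f(\Y^i)-v_\gamma(\Y^i))^2+\lambda\|f\|^2_{\G^r}$. Comparison with $f=0$ shows that the minimizer has $\|f\|^2_{\G^r}\le M/\lambda$. Hence accuracy $\eps$ for all payoffs on $\M_\alpha$ forces $M/\lambda\ge B_r(\eps;\M_\alpha)^2$. This holds for every choice of base models, with exact labels and exact kernel evaluations.
\end{remark}

\section{Approximation Scheme}\label{sec:poly}

\subsection{Adapted Polynomials}
We use the polynomial members of the class of adapted functionals in \cite{HK}, and keep track of their degrees and coefficients.

\begin{definition}
A \emph{monomial of depth $0$} is a finite product of coordinates $X^i_t$, possibly empty. A \emph{monomial of depth $j\ge1$} is a finite product $\prod_a\E[m_a|\F_{s_a}]$, where the $m_a$ are nonempty monomials of depth $j-1$. The \emph{degree} of a monomial is the total number of coordinate factors in it. Its \emph{constituents} are the monomials that occur in its construction, itself included.

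An \emph{adapted polynomial of depth $j$} is a finite sum $\sum_ac_am_a$ of monomials of depth $j$. It has \emph{size at most $n$} if all degrees are at most $n$ and $\sum_a|c_a|\le e^n$.

A \emph{moment polynomial of rank $r$} is a finite linear combination of products $\prod_a\E[m_a]$, where the $m_a$ are nonempty monomials of depth $r-1$. Its degree and size are defined in the same way.
\end{definition}

These are formal expressions that can be evaluated on every $\X\in\FP$. Taking $s_a=N$, we regard an expression of depth $j-1$ as one of depth $j$. Sizes add under multiplication. A conditional expectation raises the depth by one and preserves the size. A linear combination whose coefficients have total modulus $A\ge1$ increases the maximal size by at most $\log A$.

\begin{lemma}\label{lem:polysig}
For every adapted polynomial $P$ of depth $r-1$ and size at most $n$ there is an $\ell\in\HH^r$ such that $P=\langle\ell,\bS^r\rangle$ on every process and $\|\ell\|\le e^{Cn\Log n}$. If $P$ has depth $0$, one can take $\|\ell\|\le e^{Cn\Log_rn}$.
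\end{lemma}

\begin{lemma}\label{lem:sigpoly}
If all monomials of depth $r-1$ and degree less than $n$ have the same expectation on $\X$ and $\Y$, then $\D^r(\X,\Y)\le Ce^{-cn\Log_rn}$. If this is assumed only for those whose constituents of depth $0$ all have degree less than $k$, then
$$
\D^r(\X,\Y)\le Ce^{-ck\Log k}+C2^{-n}.
$$
\end{lemma}

\begin{lemma}\label{lem:rkhs}
The following hold uniformly on $\FP$, for $n\ge1$ and $0<\eps\le1/2$.
\begin{enumerate}
\item Every $f\in\G^r$ is within $C2^{-n}\|f\|_{\G^r}$ of a moment polynomial of rank $r$ and degree at most $n$.
\item Every moment polynomial $F$ of rank $r$ and size at most $n$ with $|F|\le2$ is within $\eps$ of some $f\in\G^r$ with $\log\|f\|_{\G^r}\le Cn\Log n+C\log^2(1/\eps)$.
\end{enumerate}
\end{lemma}

\subsection{Polynomial Approximation of the Value}
We split the dates at $j=r-1$. Before date $j$ we approximate the backward induction itself. Composing best approximations would multiply their degrees. The next lemma avoids this loss by a dyadic decomposition.

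\begin{lemma}\label{lem:snell}
Let $0\le j\le N$, $0<\beta\le1$ and $\gamma\in\Gamma$, and let $u:\K^{j+1}\to[-1,1]$ be $\beta$--H\"older. Put $V_j=u(X_{0:j})$ and $V_t=\max(\gamma(X_t),\E[V_{t+1}|\F_t])$ for $t<j$. For every $n\ge1$ there is an adapted polynomial $P$ of depth $j$ and size at most $n$ such that, on every $\X\in\FP$,
$$
|V_0-P|\le\begin{cases}Cn^{-\beta}&\text{if }\beta<1,\\ Cn^{-1}(\Log n)^{2j}&\text{if }\beta=1.\end{cases}
$$
Here $C$ may also depend on $\beta$ and on the H\"older constant of $u$.
\end{lemma}

From date $j$ on we use randomized stopping rules. Let $G_n=\K\cap n^{-1}\mathbb Z^d$. The \emph{random rounding} of $x\in\K$ applies the Jackson kernel $J_n$ of Appendix \ref{app:approx} to each coordinate and then moves to a nearest point of $G_n$. The probability $p_z(x)$ of the outcome $z$ is a polynomial in $x$ of size at most $Cn$, and
\begin{equation}\label{eq:round}
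\sum_{z\in G_n}p_z(x)|z-x|\le C/n.
\end{equation}
A \emph{grid rule} is a family $A=(A_t)_{j\le t<N}$ of sets $A_t\subset G_n^{t+1}$. It is \emph{Markov} if membership in $A_t$ depends only on the last entry. For $z\in G_n^{N+1}$ let $\tau_A(z)$ be the first $t\ge j$ with $z_{0:t}\in A_t$, or $N$ if there is none. Then
$$
R_A=\sum_{z\in G_n^{N+1}}\gamma(z_{\tau_A(z)})\prod_{t=0}^Np_{z_t}(X_t)
$$
is a polynomial of depth $0$ and size at most $Cn$.

\begin{lemma}\label{lem:rule}
Let $1\le r\le N$, $j=r-1$ and $\gamma\in\Gamma$.
\begin{enumerate}
\item Every grid rule satisfies $\E[R_A|\F_j]\le U_j+C/n$ on every $\X\in\FP$.
\item If $\X\in\Lambda_\alpha$, then $U_j=u(X_{0:j})$ for a function $u:\K^{j+1}\to[-1,1]$ that is $\beta_r$--H\"older with constant $C$. Moreover, some grid rule satisfies $\E[R_A|\F_j]\ge U_j-Cn^{-\beta_r}$ on $\X$. This rule can be taken Markov if $\X\in\M_\alpha$.
\end{enumerate}
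\end{lemma}

\subsection{Examples: Hidden Chains}\label{sec:hidden}
Let $1\le r\le N$. On $\{-1,0,1\}$ consider the law $\pi=(\frac14,\frac12,\frac14)$ and the signed measure $\nu=(\frac14,-\frac12,\frac14)$. Let $\theta_0,\dots,\theta_r$ be the Markov chain with transition law $\pi+a\nu$ from state $a$, started from $\pi+\nu$ or from $\pi-\nu$. All these laws have mean zero. Consequently, for both initial laws,
\begin{equation}\label{eq:forget}
\theta_1\text{ has law }\pi,\qquad\text{and}\qquad \theta_s\text{ has law }\pi\text{ given }\theta_{0:t}\text{ whenever }s\ge t+2.
\end{equation}

Fix $\rho>0$ and points $o_0,\dots,o_N$, depending only on $N$, such that the intervals $[o_t-2\rho,o_t+2\rho]$ are disjoint subsets of $[-1,1]$. Put $\K_t=\{x\in\K:|x^1-o_t|\le\rho\}$.

\begin{definition}
An \emph{encoding} consists of scales $h_0,\dots,h_N\in(0,\rho]$ with $h_{t+1}\le\frac H2h_t^\alpha$, and of finitely supported laws $\mu_{t,a}$ on $\K_t$, for $t<r$ and $a\in\{-1,0,1\}$. For $a\ne a'$ we require that the supports of $\mu_{t,a}$ and $\mu_{t,a'}$ are at distance at least $h_t$, and that $\mathcal W_1(\mu_{t,a},\mu_{t,a'})\le2h_t$.

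Given $\theta$, draw $X_t\sim\mu_{t,\theta_t}$ independently for $t<r$, and put $X_t=(o_t+h_t|\theta_r|)e_1$ for $t\ge r$. We write $\X^\pm\in\Lp$ for the processes obtained from $\theta_0\sim\pi\pm\nu$.
\end{definition}

The dates $t<r$ carry the hidden states, and the dates $t\ge r$ magnify the signal $|\theta_r|$ as fast as the H\"older condition allows.

\begin{lemma}\label{lem:gap}
For every encoding, $\X^+$ and $\X^-$ belong to $\M_\alpha$ and have the same transition kernels. There is a $\gamma\in\Gamma$, depending on the encoding only through $h_N$, such that $v_\gamma(\X^+)-v_\gamma(\X^-)=4^{-r}h_N$.
\end{lemma}

\begin{lemma}\label{lem:blind}
Suppose that for each $t<r$ the moments of $\mu_{t,a}$ of order less than $k_t$ do not depend on $a$. Let $m$ be a monomial of depth $r-1$ with fewer than $k_t$ factors from date $t$, for each $t\le r-2$. Suppose also that each of its constituents of depth $0$ has fewer than $k_{r-1}$ factors from date $r-1$. Then $m$ has the same expectation on $\X^+$ and $\X^-$.
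\end{lemma}

\begin{remark}
For $d\ge2$ a single linear payoff suffices in these examples. Carry out the construction in dimension $d-1$ and append $\gamma(X_t)$ as the last coordinate. The map $x\mapsto(x,\gamma(x))$ is an isometry, and the new coordinate is deterministic at the dates $t<r$. The proofs below then apply unchanged to the payoff given by the last coordinate. They yield the lower bound of Theorem \ref{thm:modulus}(1), and the lower bound $c\eps^{-(d-1)/(3\beta_r)}$ in Theorem \ref{thm:norm}(1).
\end{remark}

\section{Summary and Future Work}\label{sec:summary}
For natural filtrations the role of the rank is as follows.
\begin{itemize}
\item Universal approximation already holds at rank $1$.
\item On H\"older classes, each rank up to $N+1$ multiplies the stability exponent by $1/\alpha$.
\item The exponent in the cost of the regression grows linearly with $d$ at every rank up to $N$. It equals $1$ at rank $N+1$.
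\end{itemize}
Several points remain open.
\begin{itemize}
\item We have not found the exact exponent in Theorem \ref{thm:norm}(1), nor the exact logarithmic factors in Theorems \ref{thm:modulus}(3) and \ref{thm:norm}(2).
\item Our constants depend on $d$ and $N$. Only the exponent in Theorem \ref{thm:norm}(2) is free of the dimension.
\item All bounds are worst--case bounds for exact embeddings. Parametric families, such as those in the experiments of \cite{HLLLS}, may be much easier. We also do not treat the cost of estimating $\Phi_r$ from sample paths.
\end{itemize}

\appendix

\section{Basics on Polynomial Approximation}\label{app:approx}
For each integer $n\ge1$ there is a Markov kernel $J_n$ on $[-1,1]$ with two properties. First, $J_nf$ is a polynomial of degree at most $n$ for every bounded Borel function $f$. Second, $\int|y-x|J_n(x,dy)\le C/n$ with an absolute constant $C$. One takes the law of $\cos(\arccos x+\xi)$, where the density of $\xi$ is a Jackson kernel of degree at most $n$; see \cite[Chapter 7]{DL}.

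Let $J=J_{n_1}\otimes\dots\otimes J_{n_p}$ and $|f|\le1$ on $[-1,1]^p$. The Chebyshev expansion of $Jf$ has $\prod_i(n_i+1)$ coefficients, each of modulus at most $2^p$. The coefficients of the Chebyshev polynomial $T_k$ have total modulus at most $3^k$. So the ordinary coefficients of $Jf$ have total modulus at most $12^{\sum n_i}$. If $w_1,\dots,w_p$ are adapted polynomials of a common depth and of sizes at most $s_i\ge1$, it follows that
\begin{equation}\label{eq:compose}
(Jf)(w_1,\dots,w_p)\text{ has the same depth and size at most }4\sum\nolimits_in_is_i.
\end{equation}

The next estimate is of the type used in \cite{AS,Zh}. We include a proof.

\begin{lemma}\label{lem:extra}
There is an absolute constant $C_0$ with the following property. If $q$ is a real polynomial of degree at most $l$, where $l\ge1$, and $M\ge C_0l^3$ is an integer, then
$$
|q(0)|\le2\max_{g\in\{1,\dots,M\}}|q(1/g)|.
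$$
\end{lemma}
\begin{proof}
Let $a=C_0^{-1/3}/l$, $\tilde q(x)=q(x)(1-x/a)^l$ and $A=\max_{[0,a/2]}|q|$. By the extremal growth of Chebyshev polynomials, $|q|\le T_l(3)A\le6^lA$ on $[0,a]$. Hence $|\tilde q|\le2^{-l}A\le\max_{[0,a/2]}|\tilde q|$ on $[11a/12,a]$. So the maximum of $|\tilde q|$ on $[0,a]$ is attained at some $x_0\le11a/12$.

Let $x_1=1/g$ be the smallest of the given points with $x_1\ge x_0$. If $g=M$, then $\sqrt{x_1}-\sqrt{x_0}\le M^{-1/2}$. Otherwise $1/(g+1)<x_0\le a$, and $\sqrt{x_1}-\sqrt{x_0}\le\frac12g^{-3/2}\le2a^{3/2}$. In both cases
$$
\sqrt{x_1/a}-\sqrt{x_0/a}\le2C_0^{-1/3}/l.
$$
Since $x_0/a\le11/12$, for large $C_0$ we can write $x_i=a\sin^2\phi_i$ with $|\phi_1-\phi_0|\le1/(8l)$. The function $\phi\mapsto\tilde q(a\sin^2\phi)$ is a trigonometric polynomial of degree at most $4l$. Bernstein's inequality gives $|\tilde q(x_1)|\ge\frac12|\tilde q(x_0)|$. Therefore $|q(0)|\le|\tilde q(x_0)|\le2|q(x_1)|$.
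\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $g\in C_b(\Lp,\hat\tau_1)$, let $\psi$ be bounded and vanish at infinity, and let $\eps>0$. Choose a $\hat\tau_1$--compact set $\CC$ outside which $|\psi|\le\eps$. The identity map from $(\CC,\hat\tau_1)$ to the weak topology is a continuous injection of a compact space into a Hausdorff space. So $\CC$ is weakly compact and $g|_\CC$ is weakly continuous. By Tietze's theorem, $g|_\CC$ has a weakly continuous extension $\tilde g$ to all laws on $\K^{N+1}$ with $|\tilde g|\le\|g\|_\infty$.

By \cite[Theorem 2.2]{CS}, a Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space has an RKHS that is uniformly dense in the continuous functions. Applying this to $\Phi_1$ gives $f\in\G^1$ with $|f-\tilde g|\le\eps$. Then $\sup|(f-g)\psi|\le\eps(\|\psi\|_\infty+2\|g\|_\infty+\eps)$.
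\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:polysig}]
\textit{Step 1}: The tensor $S(y)$ consists of the iterated integrals of the polygon through $(0,0),(t_0,y_0),\dots,(t_N,y_N)$. Let $e_0$ be the time direction and $h\in\HH$. For a polynomial $q(u)=\sum_{k\le N}q_ku^k$ with average $\bar q_i$ over $[t_{i-1},t_i]$, we have
$$
\Big\langle\sum_kk!\,q_k\,e_0^{\otimes k}\otimes h,\ S(y)\Big\rangle=q(0)\langle h,y_0\rangle+\sum_{i=1}^N\bar q_i\langle h,y_i-y_{i-1}\rangle.
$$
The map $q\mapsto(q(0),\bar q_1,\dots,\bar q_N)$ is bijective, because a polynomial in its kernel has $N+1$ zeros. Choosing $q(0)=1$ and $\bar q_i=1_{i\le s}$ represents $\langle h,y_s\rangle$ by $N+1$ elementary tensors, each of length at most $N+1$ and norm at most $C\|h\|$.

Products of linear functionals of $S(y)$ are represented by shuffle products. The shuffle of $p$ such elementary tensors has at most $p^{(N+1)p}$ terms, and the norm of each term is the product of the $p$ norms. Hence there is an $\ell$ with
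\begin{equation}\label{eq:shuffle}
\prod_{a=1}^p\langle h_a,y_{s_a}\rangle=\langle\ell,S(y)\rangle\ \text{ for all }y,\qquad\|\ell\|\le e^{Cp\Log p}\prod_a\|h_a\|.
\end{equation}

\textit{Step 2}: Since the coefficients of $P$ have total modulus at most $e^n$, it suffices to treat one monomial of degree $n\ge1$. For $r=1$ apply \eqref{eq:shuffle} with $y=X$. Now let $\prod_{a\le p}\E[m_a|\F_{s_a}]$ have depth $r$, with $n_a=\deg m_a$. By induction, $m_a=\langle h_a,\bS^r\rangle$ with $\log\|h_a\|\le Cn_a\Log n_a$. Apply \eqref{eq:shuffle} with $y_t=\E[\bS^r|\F_t]$. As $p\le n=\sum n_a$, the first claim follows for rank $r+1$.

For the second claim we again pass from $r$ to $r+1$. Split a monomial of depth $0$ into $p\le\lceil n/\Log n\rceil$ nonempty blocks of degrees $n_a\le2\Log n$. By induction each block equals $\langle h_a,\E[\bS^r|\F_N]\rangle$, where concavity gives
$$
\log\|h_a\|\le Cn_a\Log_r(2\Log n)\le2Cn_a\Log_{r+1}n.
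$$
Since $p\Log p\le Cn$, the claim follows from \eqref{eq:shuffle}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sigpoly}]
Complexify all Hilbert spaces. The map $S$ is a series of continuous polynomials that converges uniformly on bounded sets, and $\|S(y)\|\le\exp(T+2(N+1)\max_t\|y_t\|)$. So $S$ is entire, and Lipschitz on bounded sets. For $z\in\mathbb C$ let $\bS^r(z)$ be given by \eqref{eq:recursion} with $zX$ in place of $X$. By induction it is an entire function of $z$ with values in $L^\infty$, and $\|\bS^r(z)\|\le\exp^{\circ r}(C|z|)$ for $|z|\ge1$. Here $\circ r$ denotes $r$--fold iteration.

We claim that the Taylor coefficient of order $i$ has the form
\begin{equation}\label{eq:taylor}
\bS^r_i=\sum\nolimits_mm\,h_m.
\end{equation}
The sum runs over the finitely many monomials of depth $r-1$ and degree $i$, and the vectors $h_m\in\HH^r$ do not depend on the process. This is clear for $r=1$. For the induction step, expand $S$ around the deterministic path obtained at $z=0$. For $i\ge1$ the coefficient $\bS^{r+1}_i$ is then a finite sum of fixed continuous multilinear maps, applied to vectors $\E[\bS^r_{i_a}|\F_{s_a}]$ with $i_a\ge1$ and $\sum i_a=i$. This proves the claim.

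Cauchy's estimate gives $\|\bS^r_i\|\le R^{-i}\exp^{\circ r}(CR)$ for $R\ge1$. Taking $R=2$, and taking $CR=\log^{\circ(r-1)}n$ for large $n$, we get
\begin{equation}\label{eq:tail}
\sum_{i\ge n}\|\bS^r_i\|\le C\min\big(2^{-n},e^{-cn\Log_rn}\big).
\end{equation}
The first assertion follows from \eqref{eq:taylor} and \eqref{eq:tail}.

For the second, start the recursion \eqref{eq:recursion} from $\sum_{i<k}z^i\bS^1_i$ instead of $\bS^1(z)$, and call the result $\tilde\bS^r(z)$. By \eqref{eq:tail} for rank $1$ and the Lipschitz property, $\|\tilde\bS^r(1)-\bS^r\|\le Ce^{-ck\Log k}$. Since $\sum_i2^i\|\bS^1_i\|\le C$, we also have $\|\tilde\bS^r(z)\|\le C$ for $|z|\le2$, uniformly in $k$. So the Taylor coefficients of $\tilde\bS^r$ of order at least $n$ have total norm at most $C2^{-n}$. The others have the form \eqref{eq:taylor}, with all constituents of depth $0$ of degree less than $k$. Their expectations on $\X$ and $\Y$ therefore agree.
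\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rkhs}]
Write $\Phi=\Phi_r$. The Gaussian kernel has the feature map
$$
\varphi(u)=e^{-\sigma^2\langle u,u\rangle}\Big(\frac{(2\sigma^2)^{i/2}}{\sqrt{i!}}\,u^{\otimes i}\Big)_{i\ge0}.
$$
So $\G^r$ consists of the functions $f=\langle w,\varphi(\Phi)\rangle$, and $\|f\|_{\G^r}$ is the least possible $\|w\|$.

(1) Extend the inner products bilinearly. The function $z\mapsto\langle w,\varphi(\E\bS^r(z))\rangle$ is entire and bounded by $C\|w\|$ for $|z|\le2$. By \eqref{eq:taylor}, its Taylor coefficient of order $i$ is a moment polynomial of degree $i$. Cauchy's estimate bounds the tail at $z=1$.

(2) By Lemma \ref{lem:polysig}, $F=\sum_{i\le n}\langle w_i,\Phi^{\otimes i}\rangle$ with $\sum\|w_i\|\le e^{Cn\Log n}$. It remains to cancel the Gaussian factor in $\varphi$.

A monomial of depth $r-1$ and degree $i$ is a string of at most $Ci$ symbols from a fixed finite alphabet. So there are at most $C^p$ monomials of degree less than $p$. By \eqref{eq:taylor} and \eqref{eq:tail}, $\Phi$ always lies within $C2^{-p}$ of a fixed subspace of dimension at most $C^p$. If $\Pi$ is the orthogonal projection onto this subspace, then $\|\Pi\Phi\|^2=\langle w',\Phi^{\otimes2}\rangle$ with $\|w'\|\le C^p$. Put
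$$
f=F\,e^{-\sigma^2\|\Phi\|^2}\sum_{i\le p}\frac{(\sigma^2\|\Pi\Phi\|^2)^i}{i!}.
$$
Since $\|\Phi\|\le C$ and $|F|\le2$, we have $|f-F|\le C2^{-p}$. Moreover, $f$ is $e^{-\sigma^2\|\Phi\|^2}$ times a polynomial in $\Phi$ of degree at most $n+2p$, whose coefficient tensors have total norm at most $e^{Cn\Log n}C^{p^2}$. The function $e^{-\sigma^2\|\Phi\|^2}\langle w,\Phi^{\otimes i}\rangle$ has norm at most $C^i\sqrt{i!}\,\|w\|$ in $\G^r$. The choice $p=\lceil C\log(1/\eps)\rceil$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:snell}]
Say that a functional has \emph{order $b$ at depth $i$} if, for each $n\ge1$, it is within $Cn^{-\beta}(\Log n)^b$ of an adapted polynomial of depth $i$ and size at most $n$, uniformly on $\FP$. By Appendix \ref{app:approx}, $V_j$ and all $\gamma(X_t)$ have order $0$ at depth $0$.

Suppose that $V_{t+1}$ has order $b$ at depth $j-t-1$. Then $W=\E[V_{t+1}|\F_t]-\gamma(X_t)$ has order $b$ at depth $j-t$, and $V_t=\gamma(X_t)+W^+$. Let $P_i$ be the approximant of $W$ of size at most $2^i$, and let $P_{-1}=0$. With $a_i=C2^{-i\beta}(i+1)^b$ and $C$ large, the polynomials $w_i=(P_i-P_{i-1})/a_i$ satisfy $|w_i|\le1$ and have size at most $C2^i$. Also $|W-\sum_{i\le p}a_iw_i|\le a_p$.

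On $[-1,1]^{p+1}$ the function $f(y)=(\sum_{i\le p}a_iy_i)^+$ is bounded by $C$, uniformly in $p$, and is $a_i$--Lipschitz in $y_i$. Take $J=J_{n_0}\otimes\dots\otimes J_{n_p}$. By \eqref{eq:compose}, $(Jf)(w_0,\dots,w_p)$ approximates $W^+$ with
$$
\text{size at most }\ C\sum_{i\le p}n_i2^i\qquad\text{and error at most }\ a_p+C\sum_{i\le p}a_i/n_i.
$$
If $\beta<1$ and $b=0$, take $n_i=\lceil2^{(p-i)(1+\beta)/2}\rceil$. Both sums are then geometric, the size is at most $C2^p$ and the error is at most $C2^{-p\beta}$. So $V_t$ has order $0$ at depth $j-t$. If $\beta=1$, take $n_i=2^{p-i}$. The size is at most $C(p+1)2^p$ and the error is at most $C(p+1)^{b+1}2^{-p}$. So $V_t$ has order $b+2$ at depth $j-t$. The lemma follows after $j$ steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rule}]
On an extension of the probability space let $Z_t$ be a random rounding of $X_t$, using fresh independent randomness at each date. Then $\tau=\tau_A(Z)\ge j$ is a stopping time for $\F_t\vee\sigma(Z_{0:t})$, and every $(\F_t)$--martingale remains a martingale in this filtration. We have $R_A=\E[\gamma(Z_\tau)|\F_N]$. By \eqref{eq:round}, this is within $C/n$ of $\E[\gamma(X_\tau)|\F_N]$. Optional stopping for the supermartingale $U$ proves (1).

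For (2) put $u_N(x)=\gamma(x_N)$ and
$$
c_t(x)=\int u_{t+1}(x,y)\,\kappa_t(x,dy),\qquad u_t(x)=\max(\gamma(x_t),c_t(x)).
$$
Then $U_t=u_t(X_{0:t})$. If $u_{t+1}$ is $b$--H\"older, an optimal coupling and Jensen's inequality give
$$
|c_t(x)-c_t(x')|\le C|x-x'|^b+C\,\mathcal W_1(\kappa_t(x),\kappa_t(x'))^b\le C|x-x'|^{\alpha b}.
$$
So $c_t$ and $u_t$ are $\alpha^{N-t}$--H\"older, and in particular $\beta_r$--H\"older for $t\ge j$.

Let $D_t(x)=\gamma(x_t)-c_t(x)$ and $A_t=\{z\in G_n^{t+1}:D_t(z)\ge0\}$. This rule is Markov if $\X\in\M_\alpha$. For $t<N$ we have $U_t-\gamma(X_t)=D_t(X_{0:t})^-$ and $U_t-\E[U_{t+1}|\F_t]=D_t(X_{0:t})^+$. The Doob decomposition of $U$ therefore gives
$$
U_j-\E[\gamma(X_\tau)|\F_j]=\sum_{t=j}^{N-1}\E\big[1_{\tau=t}D_t(X_{0:t})^-+1_{\tau>t}D_t(X_{0:t})^+\,\big|\,\F_j\big].
$$
Now $D_t(Z_{0:t})\ge0$ on $\{\tau=t\}$, and $D_t(Z_{0:t})<0$ on $\{\tau>t\}$. So each integrand is at most $|D_t(X_{0:t})-D_t(Z_{0:t})|\le C|X-Z|^{\beta_r}$. We conclude by \eqref{eq:round} and Jensen's inequality.
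\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
For $t<r$, McShane's extension theorem gives a $(2/h_t)$--Lipschitz function $\vartheta_t:\K\to[-1,1]$ that equals $a$ on the support of $\mu_{t,a}$. Let $\mu_{r,a}$ be the point mass at $(o_r+h_r|a|)e_1$. Both processes are Markov chains with kernels
$$
\kappa_t(x)=\sum_a\big(\pi(a)+\vartheta_t(x)\nu(a)\big)\mu_{t+1,a},\qquad t<r.
$$
For $t\ge r$, $\kappa_t(x)$ is the point mass at $\big(o_{t+1}+h_{t+1}\min(1,|x^1-o_t|/h_t)\big)e_1$. For $t<r$, Kantorovich duality gives $\mathcal W_1(\kappa_t(x),\kappa_t(y))\le h_{t+1}|\vartheta_t(x)-\vartheta_t(y)|$. So at every date
$$
\mathcal W_1(\kappa_t(x),\kappa_t(y))\le2h_{t+1}\min(1,|x-y|/h_t)\le H|x-y|^\alpha.
$$

Define functions $\phi_t:\{-1,0,1\}\to[0,1]$ by $\phi_r(a)=|a|$ and
$$
\phi_t(a)=\max\big(\pi(\phi_{t+1}),\ \pi(\phi_{t+1})+a\,\nu(\phi_{t+1})\big),\qquad t<r.
$$
Then $\nu(\phi_r)=\frac12$, and inductively $\nu(\phi_t)=\frac14\nu(\phi_{t+1})$. Let $\gamma$ equal the constant $h_N\pi(\phi_{t+1})$ on $\K_t$ for $t<r$, zero on $\K_t$ for $r\le t<N$, and $x^1-o_N$ on $\K_N$. These values lie in $[-\rho,\rho]$, and the sets $\K_t$ are at least $2\rho$ apart. So $\gamma$ extends to an element of $\Gamma$. Backward induction gives $U_t=h_N\phi_t(\theta_t)$ for $t\le r$. Hence $v_\gamma(\X^+)-v_\gamma(\X^-)=2h_N\nu(\phi_0)=4^{-r}h_N$.
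\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blind}]
We claim that each constituent of depth $i\le r-1$ is given, on both processes, by the same finite sum of terms
\begin{equation}\label{eq:form}
q_0(X_0)\cdots q_{s-1}(X_{s-1})\,\psi(X_{s:N}),\qquad s=r-i.
\end{equation}
Here $\psi$ is bounded and Borel, and $q_t$ is an ordinary monomial whose degree is at most the number of factors from date $t$ in that constituent. In particular $\deg q_t<k_t$, because $q_{r-1}$ occurs only for $i=0$.

The claim is clear for $i=0$. For the induction step, condition \eqref{eq:form} on $\F_t$. If $t\ge s-1$, the Markov property gives $q_0(X_0)\cdots q_{s-2}(X_{s-2})\tilde\psi(X_{s-1:t})$, where $\tilde\psi$ is computed from the common kernels. If $t\le s-2$, first condition on $(\theta,X_{0:t},X_{s:N})$. By the moment assumption, this replaces $q_{t+1},\dots,q_{s-1}$ by constants. By \eqref{eq:forget}, $\E[\psi(X_{s:N})|\F_t]$ is a constant too, and it is the same on both processes. In either case we obtain the form \eqref{eq:form} with $s-1$ in place of $s$, and no degree increases. Products preserve this form and add the degrees. This proves the claim.

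For $m$ itself we have $s=1$. Conditioning on $(\theta,X_{1:N})$ replaces $q_0(X_0)$ by a constant. By \eqref{eq:forget}, $X_{1:N}$ has the same law on both processes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modulus}]
In Steps 1 and 2 let $\gamma\in\Gamma$ and $\X,\Y\in\CC$ with $\D^r(\X,\Y)\le\delta$. By symmetry it suffices to bound $v_\gamma(\X)-v_\gamma(\Y)$ from above.

\textit{Step 1: upper bounds in (2) and (3).} For (2), apply Lemma \ref{lem:rule} with $j=0$. It gives a rule with $v_\gamma(\X)\le\E_\X R_A+C/n$ and $\E_\Y R_A\le v_\gamma(\Y)+C/n$. Since $R_A$ has depth $0$, Lemma \ref{lem:polysig} yields
$$
v_\gamma(\X)-v_\gamma(\Y)\le C/n+e^{Cn\Log_rn}\delta.
$$
Take $n=\lfloor cL/\Log_rL\rfloor$, with $c$ so small that the last term is at most $\sqrt\delta$.

For (3), apply Lemma \ref{lem:snell} with $j=N$, $\beta=1$ and $u(x)=\gamma(x_N)$. Together with Lemma \ref{lem:polysig} it gives the bound $Cn^{-1}(\Log n)^{2N}+e^{Cn\Log n}\delta$. Take $n=\lfloor cL/\log L\rfloor$.

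\textit{Step 2: upper bound in (1).} Let $j=r-1$, $\beta=\beta_r<1$ and $n=\lfloor cL/\log L\rfloor$. All polynomials in this step have depth at most $j$ and size at most $Cn$. For small $c$, Lemma \ref{lem:polysig} shows that their expectations on $\X$ and $\Y$ differ by at most $\sqrt\delta\le n^{-\beta}$.

Let $u$ and $u'$ be the functions given by Lemma \ref{lem:rule}(2) for $\X$ and $\Y$, and let $A$ be the rule given for $\X$. Define $V$ from $u$ as in Lemma \ref{lem:snell}. That lemma implies
$$
v_\gamma(\X)=\E_\X V_0\le\E_\Y V_0+Cn^{-\beta}.
$$
On $\Y$, backward induction gives $V_t-U_t\le\E[(u-u')^+|\F_t]$ for $t\le j$. Hence $\E_\Y V_0\le v_\gamma(\Y)+\E_\Y(u-u')^+$, and it remains to bound the last term.

Let $J$ apply $J_n$ to every coordinate of $\K^{j+1}$. Put $D=u-u'$ and $q=J1_{\{D>0\}}$, so that $0\le q\le1$. Then
$$
D(x)^+-q(x)D(x)\le\int|D(x)-D(z)|\,J(x,dz)\le Cn^{-\beta},
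$$
and also $|u-Ju|\le Cn^{-\beta}$. The weight $q$ is nonnegative and $\F_j$--measurable. Therefore
$$
\E_\Y(u-u')^+\le\E_\Y[q\,(Ju-R_A)]+Cn^{-\beta}\le\E_\X[q\,(Ju-R_A)]+Cn^{-\beta}\le Cn^{-\beta}.
$$
The first inequality uses Lemma \ref{lem:rule}(1) on $\Y$. The second compares the expectations of a polynomial. The third uses Lemma \ref{lem:rule}(2) on $\X$.

\textit{Step 3: lower bounds in (2) and (3).} Let $\xi$ be uniform on the vectors in $\{-1,0,1\}^k$ whose sum is congruent to $a$ modulo $3$, and let $\Sigma_{k,a}=\sum_i\xi_i$. Any $k-1$ coordinates of $\xi$ are independent and uniform. So the moments of $\Sigma_{k,a}$ of order less than $k$ do not depend on $a$. Changing only the last coordinate couples $\Sigma_{k,a}$ and $\Sigma_{k,a'}$ within distance $2$.

Consider the two processes with $X_t=0$ for $t<N$ and $X_N=k^{-1}\Sigma_{k,a}e_1$, where $a\in\{0,1\}$ and $k\ge2$. Their kernels are constant, so they lie in $\M_\alpha$. For $\gamma(x)=\operatorname{dist}(x^1,\frac3k\mathbb Z)$ their values are $0$ and $1/k$. By induction on the depth, a monomial of degree $i<k$ equals the same polynomial in $X_N$, of degree at most $i$, on both processes. Lemma \ref{lem:sigpoly} bounds their distance by $Ce^{-ck\Log_rk}$. This is at most $\delta$ for $k=\lceil CL/\Log_rL\rceil$.

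\textit{Step 4: lower bound in (1).} Let $k$ be large and $n=\lceil k\log k\rceil$. Put $k_{r-1}=k$, and $k_t=n$ for $t\le r-2$. For $t<r$ let $h_t=\rho/k_t$, and let $\mu_{t,a}$ be the law of $(o_t+h_t\Sigma_{k_t,a})e_1$. For $t\ge r-1$ let $h_{t+1}=\frac H2h_t^\alpha$. Since $\alpha<1$, we have $\rho/k\le\frac H2(\rho/n)^\alpha$ for large $k$. So this is an encoding, and $h_N\asymp k^{-\beta_r}$.

By Lemma \ref{lem:gap}, the values of $\X^+$ and $\X^-$ differ by at least $ck^{-\beta_r}$. By Lemma \ref{lem:blind} and the second part of Lemma \ref{lem:sigpoly}, $\D^r(\X^+,\X^-)\le Ce^{-ck\log k}$. Take $k=\lceil CL/\log L\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
\textit{Step 1: lower bounds from stability.} Every $f\in\G^r$ satisfies
$$
|f(\X)-f(\Y)|\le\|f\|_{\G^r}\sqrt{2-2K^r_{\mathcal S}(\X,\Y)}\le\sqrt2\,\sigma\|f\|_{\G^r}\D^r(\X,\Y).
$$
Hence $\omega_r(\delta;\CC)\le2\eps+\sqrt2\,\sigma\delta B_r(\eps;\CC)$. Put $\beta=\beta_r$ if $r\le N$, and $\beta=1$ otherwise. By Theorem \ref{thm:modulus}, $\omega_r(\delta;\M_\alpha)\ge3\eps$ when $\log(1/\delta)=c\eps^{-1/\beta}$. So $\log B_r(\eps;\M_\alpha)\ge c\eps^{-1/\beta}$. This gives the lower bound in (2), and the one in (1) for $d\le3$.

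\textit{Step 2: upper bound in (2).} Apply Lemma \ref{lem:snell} with $j=N$, $\beta=1$, $u(x)=\gamma(x_N)$ and $n=C\eps^{-1}\log^{2N}(1/\eps)$. The moment polynomial $\E P$ has size at most $n$ and is within $\eps/2$ of $v_\gamma$ on $\FP$. Now apply Lemma \ref{lem:rkhs}(2).

\textit{Step 3: upper bound in (1).} Let $j=r-1$ and $\X\in\M_\alpha$. For a Markov grid rule $A$ put $V^A_j=\E[R_A|\F_j]$ and $V^A_t=\max(\gamma(X_t),\E[V^A_{t+1}|\F_t])$ for $t<j$. There are at most $e^{Cn^d}$ such rules. By Lemma \ref{lem:rule},
$$
\big|v_\gamma(\X)-\max_A\E V^A_0\big|\le Cn^{-\beta_r}.
$$

Run the chain on a forest with $p$ independent roots at date $0$. A node at a date $t<j$ has $b$ conditionally independent children, and a node at a date $j\le t<N$ has one child. Label each node with an independent random rounding of its state. For each rule $A$, assign scores to the nodes at dates $t\le j$ as follows. At date $j$, the score is the payoff that $A$ obtains on the labels of the unique path starting at that node. At an earlier date, it is the maximum of $\gamma$ at the label and the mean score of the children. Let $\hat v$ be the maximum over $A$ of the mean score of the roots. It is a function of the labels alone, and $|\hat v|\le1$.

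Given the state at a node of date $j$, its expected score is $V^A_j$. Given the state at an earlier node, the mean score of its children has variance at most $1/b$. Backward induction and \eqref{eq:round} show that the expected score of a root is within $C(n^{-1}+b^{-1/2})$ of $\E V^A_0$. Hoeffding's maximal inequality for the $p$ roots then gives
\begin{equation}\label{eq:forest}
|\E\hat v-v_\gamma(\X)|\le C\big(n^{-\beta_r}+b^{-1/2}+(n^d/p)^{1/2}\big).
\end{equation}

We now write $\E\hat v$ as a moment polynomial. Fix a labelling $z$ of the forest. For a node $\zeta$ at date $j$, whose path has the labels $z_j,\dots,z_N$, put $P_\zeta=\prod_{t\ge j}p_{z_t}(X_t)$. For a node $\zeta$ at a date $t<j$, with children $\zeta'$, put
$$
P_\zeta=p_{z_\zeta}(X_t)\prod\nolimits_{\zeta'}\E[P_{\zeta'}|\F_t].
$$
This has depth $j-t$. The probability of the labelling $z$ is the product of $\E P_\zeta$ over the roots. So $\E\hat v=F(\X)$, where
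$$
F=\sum_z\hat v(z)\prod_{\text{roots }\zeta}\E P_\zeta.
$$
On every filtered process these products are nonnegative and sum to one, so $|F|\le1$ on $\FP$. The forest has at most $Cpb^j$ nodes. Hence $F$ has rank $r$ and size at most $Cnpb^j$.

Take $n=\lceil C\eps^{-1/\beta_r}\rceil$, $b=\lceil C\eps^{-2}\rceil$ and $p=n^db$. Then \eqref{eq:forest} is at most $\eps/2$, and the size is at most $Cn^{d+1}b^r$. Lemma \ref{lem:rkhs}(2) gives the upper bound.

\textit{Step 4: random encodings.} It remains to prove that $\log B_r(\eps;\M_\alpha)\ge c\eps^{-d/(3\beta_r)}$ for $r\le N$. We may assume $H\le2$. Let $h_{t+1}=\frac H2h_t$ for $t\le r-2$, and $h_{t+1}=\frac H2h_t^\alpha$ for $t\ge r-1$. Choose $h_0$ such that $4^{-r}h_N=9\eps$. Then $h_0\asymp\eps^{1/\beta_r}$. Fix a $3h_0$--separated set $G\subset[-\rho/2,\rho/2]^d$ with $M=|G|\ge c\eps^{-d/\beta_r}$ points.

For a nonempty set $G'\subset G$ and a key $\chi:G\to\mathbb Z/3\mathbb Z$, let $\mu_{t,a}$ be the law of
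$$
y+\big(o_t+h_t[a+\chi(y)]\big)e_1,\qquad y\text{ uniform on }G'.
$$
Here $[\,\cdot\,]$ denotes the representative in $\{-1,0,1\}$. For small $\eps$ this is an encoding for every $(G',\chi)$. By Lemma \ref{lem:gap}, a single $\gamma\in\Gamma$ satisfies $v_\gamma(\X^+)-v_\gamma(\X^-)=9\eps$ for all of them.

Let $F$ be a moment polynomial of rank $r$ and degree at most $n$, with $r^2n\le M$. For $1\le g\le M$ let $Q(g)$ be the average of $F(\X^+)-F(\X^-)$ over a uniform key and an independent uniform subset $G'$ of cardinality $g$. We claim that
\begin{equation}\label{eq:claim}
Q(g)=q(1/g)\quad\text{for a polynomial $q$ with }\deg q\le r^2n\text{ and }q(0)=0.
\end{equation}

By linearity we may take $F=\prod_a\E[m_a]$. We first represent $F$ on a forest. For a Markov chain, every monomial is the conditional expectation of a product of coordinates of the chain run on a tree, given the states along a distinguished path of that tree. At depth $0$ the tree is a single path. To apply $\E[\,\cdot\,|\F_s]$, add a new distinguished path that branches off the old one after date $s$. To multiply monomials, glue their trees along the distinguished paths. Thus $F$ is the expectation of a product of coordinates on a forest that does not depend on the chain. There is one path for each of the at most $rn$ expectations, conditional or not, in $F$. So the number $l$ of nodes at dates $t<r$ is at most $r^2n$.

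To run $\X^\pm$ on this forest, run $\theta$ on it and draw independent uniform points $y_\zeta\in G'$ at these $l$ nodes. The coincidences among the $y_\zeta$ define a partition of the $l$ nodes. A given partition with $b$ blocks has probability
$$
g^{-l}\,g(g-1)\cdots(g-b+1)=g^{-(l-b)}\prod\nolimits_{i<b}(1-i/g).
$$
This is a polynomial in $1/g$ of degree at most $l$, and it vanishes at $0$ unless $b=l$. Given the partition, and after averaging over $G'$, the values on the blocks are a uniform sample without replacement from $G$. So the conditional expectation of the product of coordinates does not depend on $g$. This shows that $Q(g)=q(1/g)$, and that $q(0)$ is the difference of the two conditional expectations given that all $y_\zeta$ are distinct.

On that event the digits $[\theta_\zeta+\chi(y_\zeta)]$ are independent, uniform, and independent of $(\theta,y)$. So the states at the dates $t<r$ are independent of $\theta$, and their joint law does not depend on the sign $\pm$. The states at the dates $t\ge r$ are functions of $\theta$. The conditional expectation is therefore a common constant times $F'(\X^\pm)$, where $F'$ arises from $F$ by deleting all factors from the dates $t<r$. Lemma \ref{lem:blind} with all $k_t=1$ gives $F'(\X^+)=F'(\X^-)$. This proves \eqref{eq:claim}.

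\textit{Step 5: conclusion.} Let $f\in\G^r$ satisfy $|f-v_\gamma|\le\eps$ on $\M_\alpha$. Let $n\ge1$ be the least integer for which the error $C2^{-n}\|f\|_{\G^r}$ in Lemma \ref{lem:rkhs}(1) is at most $\eps$, and let $F$ be the corresponding moment polynomial. Then $|F-v_\gamma|\le2\eps$ on $\M_\alpha$.

Suppose that $M\ge C_0(r^2n)^3$. By \eqref{eq:claim}, $|q(1/g)-9\eps|\le4\eps$ for $g=1,\dots,M$, whereas $|q(0)-9\eps|=9\eps$. This contradicts Lemma \ref{lem:extra} applied to $q-9\eps$. Hence $n\ge cM^{1/3}\ge c\eps^{-d/(3\beta_r)}$. By the minimality of $n$, we have $\|f\|_{\G^r}\ge c\eps2^n$ for small $\eps$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take $\CC=\M_\alpha$ in Theorems \ref{thm:modulus} and \ref{thm:norm}, and note that $\beta_{N+1}=1$.
\end{proof}

\end{document}
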